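\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{Adaptive biasing with non-conservative forces:\\
hardness of flat histograms and approximation of arbitrary dissipative dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a conservative force, the bias that flattens the histogram of a reaction coordinate is the free energy, and the Adaptive Biasing Force (ABF) method converges to it. For a non-conservative force, Leli\`evre, Maurin and Monmarch\'e proved that a flattening bias still exists, and that ABF converges under a smallness condition. We prove three worst-case obstructions to a general theory, for smooth forces on the two-dimensional torus. The first two do not depend on the algorithm. First, finding a time-independent bias potential whose stationary histogram is flat up to a factor $K$ is PPAD-hard, hence at least as hard as computing a Nash equilibrium. This holds for $K$ as large as the exponential of a small power of the $\mathcal C^1$ norm of the force. For fixed $K$, it holds for diffusions that relax in polynomial time. Second, such a bias cannot be chosen as a continuous function of the force. Third, given a dissipative ordinary differential equation in any dimension, an accuracy and a window length, there is a force for which every smooth positive solution of the mean-field ABF equation eventually follows that differential equation, to that accuracy, on all time windows of that length, after a rescaling of time. The first coordinate of the simulated system is the estimated free energy difference.
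\end{abstract}

\section{Introduction}

Sections~\ref{subsec:setting} and~\ref{subsec:ABF} recall why one tries to flatten the histogram of a reaction coordinate, and how the Adaptive Biasing Force method does so. Section~\ref{subsec:nc} turns to non-conservative forces and to the questions answered in this paper.

\subsection{Setting}\label{subsec:setting}

We consider the overdamped Langevin dynamics driven by a smooth force $\cF=(\cF_1,\cF_2)$. Since our results are negative, we work in the simplest situation: the configuration is $(x,y)\in\IT^2$, with $\IT=\IR/\IZ$, and the reaction coordinate is $\xi(x,y)=x$. The inverse temperature is $1$. This is no restriction, because the force $\cF/\beta$ at inverse temperature $\beta$ gives the same process up to a change of time unit.

A \emph{bias potential} is a Lipschitz function $H:\IT\to\IR$. It defines the biased dynamics
\begin{equation}\label{eq:biased}
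\left\{\begin{array}{rcl}
\dd X_t&=&\big(\cF_1(X_t,Y_t)+H'(X_t)\big)\,\dd t+\sqrt2\,\dd W^1_t,\\
\dd Y_t&=&\cF_2(X_t,Y_t)\,\dd t+\sqrt2\,\dd W^2_t .
\end{array}\right.
\end{equation}
We write $\pi_H$ for its invariant density. The \emph{histogram} of a density $\pi$ is its marginal $\pi^\xi(x)=\int\pi(x,y)\,\dd y$.

Suppose that the force is conservative, $\cF=-\nabla U$. Then $\pi_H^\xi\propto e^{H-A}$, where $A(x)=-\ln\int e^{-U(x,y)}\dd y$ is the free energy. Up to a constant, $H=A$ is the only bias with a flat histogram, and it removes the barriers along $\xi$. The Wang--Landau algorithm \cite{WL}, metadynamics \cite{LP} and ABF \cite{DP,HC} are all ways of searching for this bias.

\subsection{The Adaptive Biasing Force method}\label{subsec:ABF}

In its mean-field form, ABF compensates the current conditional mean of the force. The projected variant (PABF) compensates only the gradient part of this mean. The law $\pi_t$ of the process solves
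\begin{equation}\label{eq:ABF}
\partial_t\pi_t=\Delta\pi_t-\nabla\cdot(\cF\pi_t)-\partial_x(B_t\pi_t),
\qquad
G_t(x)=-\int_\IT\cF_1(x,y)\frac{\pi_t(x,y)}{\pi_t^\xi(x)}\,\dd y,
\end{equation}
with $B_t=G_t$ for ABF and $B_t=G_t-\int_\IT G_t$ for PABF. In both cases, the difference $A(1/2)-A(0)$ is estimated by
\[
\hat A_t=\int_0^{1/2}\Big(G_t(x)-\int_\IT G_t\Big)\dd x .
\]
Integrating \eqref{eq:ABF} in $y$ shows that $\pi_t^\xi$ solves the heat equation, up to a time-dependent translation in the PABF case. Thus \eqref{eq:ABF} is a semilinear parabolic equation with a bounded drift and a denominator that stays away from zero. By a \emph{solution} we always mean a global smooth positive one, of mass $1$; see \cite{JLR} for well-posedness.

For conservative forces, exponential convergence of $B_t$ to $A'$ was established in \cite{LRS}. It was extended to potentials with two channels in \cite{LM} and to projected dynamics in \cite{AL,LMM}. We refer to \cite{BBM} for a single-trajectory version and to \cite{BCCHL} for recent rates.

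\subsection{The non-conservative case}\label{subsec:nc}

Non-conservative forces describe driven systems. They also arise as approximations of gradients, for instance in machine-learned force fields \cite{BLC}. Leli\`evre, Maurin and Monmarch\'e \cite{LMM} studied \eqref{eq:ABF} for such forces, in any dimension. They proved that the histogram still becomes flat, together with the following facts.
\begin{itemize}
\item[(a)] A stationary state exists, by Schauder's theorem \cite[Theorem 1]{LMM}. For PABF it provides a potential $H$ with $\pi_H^\xi\equiv1$, which generalizes the free energy.
\item[(b)] This potential is close to $A$ when $\cF$ is uniformly close to a fixed gradient \cite[Proposition 3]{LMM}.
\item[(c)] The dynamics converges exponentially if $M<2\rho$. Here $M$ is a Lipschitz constant of $\cF_1$, and $\rho$ is the log-Sobolev constant of the stationary conditional laws \cite[Theorem 3]{LMM}.
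\end{itemize}
These results leave open whether adaptive biasing remains a sound strategy for a general force. Can the bias in (a) be computed, by ABF or by a better method? Can it be chosen to depend continuously on the force, as (b) suggests? And what does \eqref{eq:ABF} do when the condition in (c) fails?

We show that, in the worst case, computing even a rough flattening bias is as hard as computing a Brouwer fixed point. We show that no continuous choice exists. Finally, we show that \eqref{eq:ABF} can approximate any finite-dimensional dissipative flow. One mechanism lies behind the three results. The configuration space is divided into channels parallel to the $x$ axis. A flat histogram forces the bias to record the weights of the channels. A non-conservative force located between two channels then reads the bias, and pumps mass at a rate that we can program.

It is well known that equilibrium biasing methods do not compute the steady state of an irreversible process; see the discussion in \cite{EVK}. Our results concern the more modest task of reaching their own fixed point. The realization of arbitrary vector fields is a classical theme for parabolic equations \cite{Pol}, and oscillating nonlinear diffusions go back to \cite{Sch}. In \eqref{eq:ABF}, however, the nonlinearity is imposed by the algorithm.

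We borrow several ideas. The picture of channels comes from \cite{LM}. Slowing down a diffusion by a periodic potential is due to \cite{LJ}, and our change of variable is the one used for high-barrier limits in \cite{AMPSV}. The encoding of gates by equilibrium conditions follows the practice of \cite{DGP,CDT}. Lemma~\ref{lem:dense} combines the uniqueness argument for matrix scaling \cite{Sin} with the duality argument of \cite{Cyb}.

\medskip
\noindent\textbf{Outline of this paper.} The results are stated in Section~\ref{sec:results}. Section~\ref{sec:family} introduces the family of forces used throughout. Section~\ref{sec:stat} treats time-independent biases and proves Theorems~\ref{thm:hard} and~\ref{thm:cont}. Section~\ref{sec:dyn} treats the long-time behaviour of \eqref{eq:ABF} and proves Theorem~\ref{thm:univ}.

\section{Main results}\label{sec:results}

\subsection{Flattening biases and preliminary notions}\label{subsec:prelim}

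For every bias potential $H$, the density $\pi_H$ is unique, belongs to $H^1(\IT^2)$, and is bounded above and below by positive constants \cite[Proposition 4]{LMM}. The function $e^{-H}\pi_H$ solves an elliptic equation with principal part $\Delta$ and bounded lower-order coefficients. It therefore belongs to $W^{2,p}$ for all $p<\infty$, and is $\mathcal C^1$. For $K\ge1$, we say that $H$ is \emph{$K$-flattening} if
\[
\max\pi_H^\xi\le K\min\pi_H^\xi .
\]
In other words, the remaining barriers along $\xi$ have height at most $\ln K$. By (a), every smooth force admits a $1$-flattening bias.

A density $\pi$ satisfies a log-Sobolev inequality with constant $\rho$ if $\int u\ln u\,\pi\le\frac1{2\rho}\int|\nabla\ln u|^2u\,\pi$ for every probability density $u\pi$. If $\pi_H$ does, then the relative entropy decays along \eqref{eq:biased} at rate $2\rho$. By the Holley--Stroock lemma, a density $\pi$ on $\IT$ or $\IT^2$ satisfies this inequality with $\rho=4\pi^2e^{-\osc\ln\pi}$, where $\osc=\max-\min$ \cite[Propositions 5.1.6 and 5.7.5]{BGL}.

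The complexity class PPAD \cite{Pap} contains the computation of approximate Brouwer fixed points. Finding a Nash equilibrium of a two-player game is complete for this class \cite{DGP,CDT}, and is widely believed to be impossible in polynomial time. We use the following problem, called \textsc{Pure-Circuit}, which is PPAD-complete by \cite{DFHM}. An instance consists of nodes $1,\dots,k$ and of gates, each node being an output of exactly one gate. One must give every node a value in $\{0,1,\bot\}$ so that the following rules hold.
\begin{itemize}
\item A \textsc{Nor} gate has two inputs and one output. If both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
\item A \textsc{Purify} gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs are equal to it.
\end{itemize}

\subsection{Precise statements of the results}

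Our first result concerns the computation of a flattening bias.

\begin{theo}\label{thm:hard}
There is an absolute constant $C$ with the following property. From an instance of \textsc{Pure-Circuit} with $k$ nodes and an integer $K\ge2$, one can construct, in time polynomial in $k$ and $\ln K$, a formula for a force $\cF\in\mathcal C^\infty(\IT^2,\IR^2)$ such that:
\begin{itemize}
\item[(i)] $\|\cF\|_{\mathcal C^1}\le C(k\ln K)^C$, and $\cF$ can be evaluated to $d$ digits in time polynomial in $k$, $\ln K$ and $d$;
\item[(ii)] for every $K$-flattening bias $H$, a solution of the instance can be computed in polynomial time from the numbers $H(j/(k+1))$, $0\le j\le k$, each known up to an error $1$;
\item[(iii)] if $H=0$, or if $H$ is $K$-flattening, then $\pi_H$ and its conditional laws given $x$ satisfy a log-Sobolev inequality with constant $(kK)^{-C}$.
\end{itemize}
\end{theo}

Two choices of $K$ are instructive. With $K=2$, the force has polynomial size, and both the unbiased and the correctly biased diffusions relax in polynomial time. Sampling is easy, and yet finding the bias is PPAD-hard. With $K=2^k$, we obtain the following statement, where one can take $c=1/(4C)$.

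\begin{cor}\label{cor:hard}
There is $c>0$ with the following property. Suppose that a randomized algorithm, given $\Theta\ge1$ and access to the values of any smooth force on $\IT^2$ with $\|\cF\|_{\mathcal C^1}\le\Theta$, runs in time polynomial in $\Theta$ and returns with probability at least $1/2$ an $\exp(\Theta^c)$-flattening bias, in a form that can be evaluated in polynomial time. Then every problem in PPAD can be solved in randomized polynomial time.
\end{cor}

By contrast, for a conservative force on $\IT^2$, a quadrature gives a $2$-flattening bias in time polynomial in $\Theta$.

The second result needs no assumption from complexity theory.

\begin{theo}\label{thm:cont}
For every $K\ge1$ there is a continuous, piecewise affine path $(\cF^\lambda)_{\lambda\in[0,2]}$ of smooth forces on $\IT^2$, with $\cF^0$ and $\cF^2$ conservative, with the following property. No family of bias potentials $(H_\lambda)_{\lambda\in[0,2]}$, continuous in $\lambda$ for the uniform norm, is such that $H_\lambda$ is $K$-flattening for $\cF^\lambda$ for every $\lambda$.
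\end{theo}

Hence the free energy has no continuous extension to all smooth forces that keeps the flat histogram property, even approximately. Moreover, consider any deterministic procedure whose bias potential at each time $t$ depends continuously on $\lambda$, as it does for a well-posed evolution equation. For every $t$ there is a $\lambda$ for which this bias, once frozen, is not $K$-flattening. So the convergence time of such a procedure cannot be bounded on all compact sets of smooth forces.

We finally describe what ABF itself can do.

\begin{theo}\label{thm:univ}
Let $k\ge1$, $r_0>0$, and let $Q$ be a locally Lipschitz vector field on $\IR^k$ with $Q(z)\cdot z<0$ for $|z|\ge r_0$. Let $\Phi$ be its flow, and let $T,\varepsilon>0$. There exist a force $\cF\in\mathcal C^\infty(\IT^2,\IR^2)$, a time scale $N\geq1$ and an observable $\phi\in\mathcal C^\infty(\IT^2,\IR^k)$ such that the following holds for both ABF and PABF, with $z(t)=\int\phi\,\pi_{Nt}$.
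\begin{itemize}
\item[(i)] For every solution of \eqref{eq:ABF} there is $t_0\ge0$ such that, for all $t\ge t_0$,
\[
|z(t)|\le r_0+1,\qquad
\sup_{0\le\tau\le T}\big|z(t+\tau)-\Phi_\tau(z(t))\big|\le\varepsilon,\qquad
|\hat A_{Nt}-z_1(t)|\le\varepsilon .
\]
\item[(ii)] If $|z_0|<r_0$, there is an initial density with flat histogram and $z(0)=z_0$ such that one can take $t_0=0$ for all initial densities in a $\mathcal C^1$ neighbourhood of it.
\item[(iii)] There is a smooth potential $U$ such that $\int|\cF+\nabla U|^2\,\dd\mu\le\varepsilon$, where $\mu\propto e^{-U}$ is its Gibbs measure.
\end{itemize}
\end{theo}

The dimension $k$ is arbitrary, although the configuration space is always $\IT^2$. The Lorenz system, suitably translated, is an admissible choice of $Q$. Here are two simple consequences.

\begin{cor}\label{cor:osc}
Let $\Gamma>0$. The following holds for both ABF and PABF.
\begin{itemize}
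\item[(i)] There are a smooth force and a non-empty $\mathcal C^1$-open set of initial densities for which $\liminf_{t\to\infty}\hat A_t\le-\Gamma$ and $\limsup_{t\to\infty}\hat A_t\ge\Gamma$.
\item[(ii)] There are a smooth force and two such sets, such that $\hat A_t\ge\Gamma$ for all $t$ on the first one and $\hat A_t\le-\Gamma$ for all $t$ on the second one.
\end{itemize}
\end{cor}

In all these examples the histogram converges at the speed of the heat equation, so it gives no warning.

\begin{rem}
These are worst-case results, and the forces that we construct have many narrow wells in the variable $y$. Theorems~\ref{thm:hard} and~\ref{thm:cont} concern time-independent bias potentials. They say nothing against stratification methods such as those discussed in \cite{EVK}. We prove PPAD-hardness only, not membership in PPAD. Theorem~\ref{thm:univ} is an approximation on windows of fixed length, not a conjugacy. The potential $U$ in its part (iii) depends on $\varepsilon$, so there is no conflict with (b).
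\end{rem}

\section{Forces with a slow orthogonal variable}\label{sec:family}

Let $\omega:\IT\to(0,\infty)$ be smooth, with integral $1$. Let $y\mapsto s(y)$ be the diffeomorphism of $\IT$ defined by $y=\int_0^s\omega$, and set
\[
N=\int_\IT\omega^2\,\dd s\ge1,\qquad \nu=\omega^2/N .
\]
Given two smooth functions $V(x,s)$ and $g(x,s)$ on $\IT^2$, define
\begin{equation}\label{eq:force}
U=V-\ln\omega,\qquad \cF=-\nabla U+(0,\,g/\omega),\qquad f=g-\partial_sV .
\end{equation}
Here $U$ and $\cF$ are evaluated at $s=s(y)$, and the gradient is taken in $(x,y)$. In the variables $(x,s)$, the Gibbs measure $\mu$ of $U$ is proportional to $e^{-V}\nu\,\dd x\,\dd s$. Therefore
\begin{equation}\label{eq:rmse}
\int|\cF+\nabla U|^2\,\dd\mu\le e^{\osc V}\,\|g\|_\infty^2/N .
\end{equation}

\begin{lem}\label{lem:change}
Let $\pi_t$ solve the first equation of \eqref{eq:ABF}, for some bias $B_t$. Define $h$ by $\pi_{Nt}(x,y)\,\dd y=h_t(x,s)\nu(s)\,\dd s$. Then, with $B$ evaluated at time $Nt$,
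\begin{equation}\label{eq:h}
\nu\,\partial_th=\omega^2\,\partial_x(hR_1)+\partial_s(hR_2),
\qquad
R_1=\partial_x\ln h+\partial_xV-B,\qquad R_2=\partial_s\ln h-f .
\end{equation}
\end{lem}

\begin{proof}
We have $\pi=\omega h/N$, $\partial_y=\omega^{-1}\partial_s$ and $\cF_2=\partial_y\ln\omega+f/\omega$. Hence $\partial_y\pi-\cF_2\pi=hR_2/N$ and $\partial_x\pi-(\cF_1+B)\pi=\omega hR_1/N$. It remains to multiply the equation by $N\omega$ and to rescale time.
\end{proof}

When $\omega^2$ has a large integral over every short interval, $x$ equilibrates before $s$ moves. This is compatible with $\int\omega=1$ if $\omega$ has many narrow peaks. From now on $\iint$ denotes integration over $\IT^2$ with respect to $\dd x\,\dd s$, and we write
\[
\bar h(s)=\int h\,\dd x,\qquad q(x)=\int h\,\nu\,\dd s=\pi^\xi(x).
\]

\section{Time-independent biases}\label{sec:stat}

Section~\ref{subsec:avg} computes $\pi_H$ up to a bounded factor, with no a priori bound on $H'$. Section~\ref{subsec:network} uses this formula to encode a network of threshold gates. The two theorems follow in Sections~\ref{subsec:pf1} and~\ref{subsec:pf2}. In this section the constants in $O(\cdot)$ are absolute.

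\subsection{Preliminary estimates on the invariant density}\label{subsec:avg}

For a bias potential $H$, let $h$ correspond to $\pi_H$. It is a stationary solution of \eqref{eq:h} with $B=H'$. Set
\[
Z(s)=\int e^{H(x)-V(x,s)}\dd x,\qquad
\gamma(x,s)=\frac{e^{H(x)-V(x,s)}}{Z(s)},\qquad
c(s)=\exp\int_0^s\langle g\rangle_\sigma\,\dd\sigma,
\]
where $\langle\cdot\rangle_s$ is the average in $x$ with respect to $\gamma(\cdot,s)$.

\begin{prop}\label{prop:avg}
There is an absolute integer $C_1$ such that the following holds. Assume that $V$ and $\omega$ are even in $s$, that $g$ is odd in $s$, and that $\omega$ is $1/n$-periodic for some integer $n$. Assume that, for some $b,K\ge1$,
\[
|g|,|\partial_sV|\le b,\qquad|\partial_sg|,|\partial_s^2V|\le b^2,\qquad
n\ge C_1b^2,\qquad N\ge3n^3K^2e^{2\osc V}.
\]
If $H=0$ or if $H$ is $K$-flattening, then
\begin{equation}\label{eq:avg}
\osc H\le\osc V+\ln K+1,\qquad
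\osc\ln\frac{h}{c\,e^{H-V}}\le1 .
\end{equation}
\end{prop}

\begin{proof}
By uniqueness, $h$ is even in $s$. Integrating \eqref{eq:h} in $x$ shows that $\int hR_2\,\dd x$ is constant. This function of $s$ is odd, so it vanishes:
\begin{equation}\label{eq:noflux}
\bar h'=\int fh\,\dd x,\qquad\text{whence}\qquad|(\ln\bar h)'|\le2b .
\end{equation}
Each cell $[i/n,(i+1)/n]$ has $\nu$-mass $1/n$. Hence $\iint h\le e^{2b/n}\iint h\nu\le2$.

\medskip
\noindent\textbf{Step 1:} We bound $\osc H$ when $H$ is $K$-flattening. Testing \eqref{eq:h} against $\ln h+V-H$ gives
\[
\iint\omega^2hR_1^2=-\iint hR_2(R_2+g)\le\frac14\iint g^2h\le b^2 .
\]
Thus $\iint|R_1|h\nu\le b/\sqrt N$. The function $\Xi(x)=\int he^V\nu\,\dd s$ satisfies $\Xi'=H'\Xi+\int R_1he^V\nu\,\dd s$. Since $q\ge1/K$, it follows that
\[
\osc(\ln\Xi-H)\le Ke^{\osc V}\iint|R_1|h\nu\le1 .
\]
As $\osc\ln\Xi\le\osc V+\ln K$, the first bound in \eqref{eq:avg} follows. It is trivial for $H=0$. In both cases we get $\gamma\ge e^{-2\osc V}/(3K)\ge n^3/N$.

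\medskip
\noindent\textbf{Step 2:} We find lines on which $u=h/\gamma$ is almost constant. We have $\partial_s\ln\gamma=\langle\partial_sV\rangle_s-\partial_sV$. With $\tilde g=g-\langle\partial_sV\rangle_s$, equation \eqref{eq:h} therefore reads
\begin{equation}\label{eq:u}
\omega^2\partial_x(\gamma\,\partial_xu)+\partial_s\big(\gamma(\partial_su-\tilde gu)\big)=0 .
\end{equation}
Testing it against $1/u$ gives
\[
\iint\omega^2\gamma\,|\partial_x\ln u|^2
=\iint\gamma\big(\tilde g\,\partial_s\ln u-|\partial_s\ln u|^2\big)
\le\frac14\|\tilde g\|_\infty^2\le b^2 .
\]
The integral of $\omega^2$ over a cell is $N/n$. So the $i$-th cell contains a point $s_i$ at which $\int\gamma|\partial_x\ln u|^2\dd x\le b^2n/N$. By the lower bound on $\gamma$,
\begin{equation}\label{eq:slice}
\osc\ln u(\cdot,s_i)\le b/n .
\end{equation}

\medskip
\noindent\textbf{Step 3:} Consider the strip $\IT\times[s_i,s_{i+1}]$, whose width is at most $2/n$. Since $\bar h(s)=\langle u\rangle_s$, the bounds \eqref{eq:noflux} and \eqref{eq:slice} give $u=\bar h(s_i)(1+O(b/n))$ on its boundary. After division by $\gamma$, equation \eqref{eq:u} becomes $\mathcal Lu=c_0u$, where
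\[
\mathcal L=\omega^2\big(\partial_x^2+(H'-\partial_xV)\partial_x\big)+\partial_s^2+(\partial_s\ln\gamma-\tilde g)\partial_s,
\qquad c_0=\tilde g\,\partial_s\ln\gamma+\partial_s\tilde g .
\]
We have $|\partial_s\ln\gamma-\tilde g|\le4b$. We also have $|c_0|\le7b^2$, because $\partial_s\tilde g$ is the sum of $\partial_sg-\langle\partial_s^2V\rangle_s$ and of the variance of $\partial_sV$ under $\gamma(\cdot,s)$.

The function $\psi=(s-s_i)(s_{i+1}-s)$ satisfies $0\le\psi\le n^{-2}$ and $\mathcal L\psi\le-2+8b/n\le-1$. Let $u^*$ be the maximum of $u$ on the strip. Then $u-7b^2u^*\psi$ is a subsolution for $\mathcal L$, and $u+7b^2u^*\psi$ is a supersolution. The maximum principle \cite[Theorem 9.6]{GT} gives
\[
\min_{\rm boundary}u-7b^2u^*/n^2\ \le\ u\ \le\ \max_{\rm boundary}u+7b^2u^*/n^2 .
\]
Hence $u(x,s)=\bar h(s)(1+O(b/n))$ on all of $\IT^2$. Inserting this in \eqref{eq:noflux}, we find
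\[
(\ln\bar h)'=\langle f\rangle_s+O(b^2/n)=(\ln c)'+(\ln Z)'+O(b^2/n).
\]
So $\ln h=\ln(\gamma u)$ differs from $\ln c+H-V$ by a constant plus $O(b^2/n)$. This proves \eqref{eq:avg} if $C_1$ is large enough.
\end{proof}

\subsection{Encoding a threshold network}\label{subsec:network}

A \emph{network} with $k$ nodes assigns to each $i\in\{1,\dots,k\}$ a non-empty set of inputs $S_i\subset\{1,\dots,k\}$, a threshold $\tau_i\in[0,1]$, and two output levels $\alpha_i^-,\alpha_i^+\in[0,1]$. Given a network and $K\ge1$, put
\[
L=k+1,\qquad x_j=j/L,\qquad\Lambda=24\,\lceil\log_2(200KL^2)\rceil .
\]
Fix three smooth functions $\varrho_1,\varrho_2,\varrho_3:\IR\to[0,1]$ supported in $(-\frac12,\frac12)$, built from $e^{-1/t}$ in the usual way. We require $\varrho_1=1$ on $\supp\varrho_2$, $\varrho_2=1$ on $\supp\varrho_3$, and $\varrho_3=1$ on $[-\frac18,\frac18]$. For $0\le j\le k$, $l\in\{1,2,3\}$ and $|s|\le\frac12$, define periodic functions by
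\[
\chi_j(x)=\varrho_3\big(L(x-x_j)\big),\qquad\tilde\chi(x)=\varrho_2(Lx),\qquad
\theta_{j,l}(s)=\varrho_l\big(2L|s|-j-\tfrac12\big).
\]
Functions with different indices $j$ have disjoint supports. Let $W_0=0$ and, for $1\le i\le k$,
\[
W_i=3-2\sum_{j\in S_i}\chi_j-(2+\tau_i)\chi_0\in[0,3],\qquad
\kappa_i=\alpha_i^-\tilde\chi+\alpha_i^+(1-\tilde\chi)\in[0,1].
\]
We take
\begin{equation}\label{eq:gadget}
V=\Lambda\sum_{i=0}^k\Big[(\theta_{i,1}-\theta_{i,3})(s)\,W_i(x)-\theta_{i,3}(s)\,\chi_i(x)\Big],
\qquad
g=-\Lambda\sum_{i=1}^k\theta_{i,2}'(s)\,\kappa_i(x).
\end{equation}
Then $\osc V\le4\Lambda$, and the derivative bounds of Proposition~\ref{prop:avg} hold with $b=C_2\Lambda L$ for an absolute integer $C_2$. Let $n=C_1b^2$, so that $n\ge16L$. Define $\omega$ through
\begin{equation}\label{eq:omega}
s(0)=0,\qquad s'(y)=\frac1{\omega(s(y))}=\frac{e^{D\cos(2\pi ny)}}{I_D},\qquad I_D=\int_0^1e^{D\cos(2\pi y)}\dd y .
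\end{equation}
This $\omega$ is even and $1/n$-periodic, and $N=\int\omega\,\dd y=I_D^2\ge e^D/9$. Taking $D=C_3\Lambda$ with a large absolute integer $C_3$, all the assumptions of Proposition~\ref{prop:avg} are met. The parameters $\Lambda,n,D$ depend only on $k$ and $K$. Let $\cF$ be the force \eqref{eq:force}.

For a bias $H$ and $1\le i\le k$, let $\gamma_i$ be the probability measure on $\IT$ proportional to $e^{H-\Lambda W_i}$. Set
\[
z_0=0,\qquad z_i=\gamma_i(\kappa_i)\in[0,1],\qquad\bar z_i=\max_{j\in S_i}z_j .
\]

\begin{prop}\label{prop:gates}
If $H$ is $K$-flattening, then for $1\le i\le k$ we have $|H(x_i)-H(0)-\Lambda z_i|\le\ln(24KL)$, and
\begin{equation}\label{eq:gates}
\bar z_i\le\tau_i-\tfrac16\ \Longrightarrow\ |z_i-\alpha_i^-|\le\tfrac1{24},
\qquad\quad
\bar z_i\ge\tau_i+\tfrac16\ \Longrightarrow\ |z_i-\alpha_i^+|\le\tfrac1{24}.
\end{equation}
\end{prop}

\begin{proof}
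\textbf{Step 1:} The bias determines the weights of the channels. Where $\theta_{i,2}'\ne0$, we have $\theta_{i,1}=1$ and $\theta_{i,3}=0$, so that $\gamma(\cdot,s)=\gamma_i$. Therefore, for any $H$,
\begin{equation}\label{eq:c}
c(s)=\exp\Big(-\Lambda\sum_iz_i\,\theta_{i,2}(s)\Big)\in[e^{-\Lambda},1].
\end{equation}

\medskip
\noindent\textbf{Step 2:} Conversely, flatness forces the bias to record these weights. Let $P(x)=\int ce^{-V}\nu\,\dd s$. The set $\{\theta_{j,3}=1\}$ contains two intervals of length $1/(8L)$, so its $\nu$-mass is at least $1/(4L)-2/n\ge1/(8L)$. Hence
\[
P(x)\ge\frac1{8L}e^{\Lambda(\chi_j(x)-z_j)}\qquad\text{for all $x$ and all $0\le j\le k$.}
\]
Now suppose that $\chi_j(x)=1$. If $\theta_{j,3}(s)>0$, then $ce^{-V}\le e^{\Lambda(1-z_j)}$. Otherwise $V(x,s)\ge0$ and $ce^{-V}\le1$. Thus $P(x)\le e^{\Lambda(1-z_j)}$.

By \eqref{eq:avg} and flatness, $\osc(H+\ln P)\le1+\ln K$. Adding a constant to $H$, we may assume that $1\le e^HP\le3K$. For each $j$ we obtain
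\begin{equation}\label{eq:H}
e^H\le24KL\,e^{\Lambda(z_j-\chi_j)}\ \text{ on }\IT,
\qquad
e^H\ge e^{\Lambda(z_j-1)}\ \text{ on }\{\chi_j=1\}.
\end{equation}
This gives the first claim.

\medskip
\noindent\textbf{Step 3:} The measure $\gamma_i$ is proportional to $\Psi=e^{H+\Lambda(3-W_i)}$. We use the upper bound in \eqref{eq:H} with index $j$ on $\supp\chi_j$ for $j\in S_i$, and with index $0$ elsewhere. This gives
\[
\Psi\le24KL\,e^{\Lambda(1+\tau_i)}\ \text{ on }\supp\tilde\chi,
\qquad
\Psi\le24KL\,e^{\Lambda(1+\bar z_i)}\ \text{ outside }\supp\chi_0 .
\]
Each set $\{\chi_j=1\}$ has length at least $1/(4L)$. The lower bound in \eqref{eq:H} thus yields $\int\Psi\ge\frac1{4L}e^{\Lambda(1+\max(\tau_i,\bar z_i))}$. Since $\tilde\chi=1$ on $\supp\chi_0$, we conclude that
\[
\gamma_i(1-\tilde\chi)\le96KL^2e^{\Lambda(\bar z_i-\tau_i)},\qquad
\gamma_i(\tilde\chi)\le96KL^2e^{\Lambda(\tau_i-\bar z_i)} .
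\]
Finally $|z_i-\alpha_i^-|\le\gamma_i(1-\tilde\chi)$, $|z_i-\alpha_i^+|\le\gamma_i(\tilde\chi)$, and $96KL^2e^{-\Lambda/6}\le1/24$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{subsec:pf1}

\begin{proof}
We turn the instance into a network. Let $S_i$ be the set of inputs of the gate of which $i$ is an output. For the output of a \textsc{Nor} gate, take $(\tau_i,\alpha_i^-,\alpha_i^+)=(\frac12,1,0)$. For the two outputs of a \textsc{Purify} gate, take $(\frac13,0,1)$ and $(\frac23,0,1)$. Let $\cF$ be the force of Section~\ref{subsec:network}.

(i) Explicitly, $\cF=\big(-\partial_xV,\ 2\pi nD\sin(2\pi ny)+s'(y)f\big)$. Since $\cos2\pi y\ge1-2\pi^2y^2$, we have $s'\le e^D/I_D=O(\sqrt D)$. Also $|s''|\le2\pi nDs'$. The $\mathcal C^1$ norms of $\partial_xV$ and $f$ are $O(\Lambda L^2)$, and $\Lambda=O(\ln(kK))$. This gives the bound on $\cF$. The function $s$ is computed to $d$ digits by integrating $O(D+d)$ terms of the exponential series in \eqref{eq:omega}. All other ingredients are elementary functions.

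(ii) Let $\hat z_i$ be the value of $(H(x_i)-H(0))/\Lambda$ computed from the data. By Proposition~\ref{prop:gates},
\[
|\hat z_i-z_i|\le\big(2+\ln(24KL)\big)/\Lambda\le1/24 .
\]
Give node $i$ the value $0$ if $\hat z_i\le\frac1{12}$, the value $1$ if $\hat z_i\ge\frac{11}{12}$, and $\bot$ otherwise. A node with value $0$ has $z_i\le\frac18$, and a node with value $1$ has $z_i\ge\frac78$. Conversely, $z_i\le\frac1{24}$ implies the value $0$, and $z_i\ge\frac{23}{24}$ implies the value $1$.

All the thresholds lie in $[\frac13,\frac23]$. By \eqref{eq:gates}, node $i$ therefore has the value $\alpha_i^-$ if all its inputs have the value $0$. It has the value $\alpha_i^+$ if some input has the value $1$. It remains to consider a \textsc{Purify} gate whose input $j$ has an arbitrary value. If $z_j\ge\frac12$, its output with threshold $\frac13$ has the value $1$. If $z_j\le\frac12$, its output with threshold $\frac23$ has the value $0$. All the rules are satisfied.

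(iii) Recall that $\pi_H=\omega h/N$. By \eqref{eq:avg}, \eqref{eq:omega} and \eqref{eq:c},
\[
\osc\ln\pi_H\le2D+\Lambda+\osc V+\osc H+1=O(\ln(kK)).
\]
The Holley--Stroock lemma applies to $\pi_H$ and to its conditional laws.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cont}}\label{subsec:pf2}

\begin{proof}
Take $k=1$, $S_1=\{1\}$ and $\tau_1=\frac12$. Let $(\alpha_1^-,\alpha_1^+)$ be $(0,\lambda)$ for $\lambda\in[0,1]$, and $(\lambda-1,1)$ for $\lambda\in[1,2]$. The resulting force $\cF^\lambda$ is affine in $\lambda$ on each of these intervals. For $\lambda=0$ we have $g=0$, and for $\lambda=2$ we have $g/\omega=-\Lambda\,\partial_y[\theta_{1,2}(s(y))]$. So both end points are conservative.

Suppose that a continuous $K$-flattening family exists. Then $z(\lambda)=\gamma_1(\kappa_1)$ is continuous, with $z(0)=0$ and $z(2)=1$. By \eqref{eq:gates}, it avoids $(\frac1{24},\frac13]$ for $\lambda\in[0,1]$, so $z(1)\le\frac1{24}$. It also avoids $[\frac23,\frac{23}{24})$ for $\lambda\in[1,2]$, so $z(1)\ge\frac{23}{24}$. This is a contradiction.
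\end{proof}

\section{Long-time behaviour}\label{sec:dyn}

Section~\ref{subsec:channels} sets up a system with $k+1$ deep channels. Section~\ref{subsec:inter} shows that their masses obey an ordinary differential equation in the limit. In Section~\ref{subsec:pf3} we program this equation, and Section~\ref{subsec:pfcor} proves Corollary~\ref{cor:osc}.

\subsection{A system with several channels}\label{subsec:channels}

Let $L=k+1$ and $s_j=j/L$, for $j\in\{0,\dots,k\}$ taken modulo $L$. Let $\theta_j,\zeta_j,\vartheta_j$ be the translates by $s_j$ of three smooth non-negative functions on $\IT$, such that:
\begin{itemize}
\item $\theta_j\le1$, $\theta_j=1$ near $s_j$, and $\theta_j$ is supported in $\{|s-s_j|<1/(4L)\}$;
\item $\sum_j\zeta_j=1$, and $\zeta_j=1$ on $\supp\theta_j$;
\item $\int\vartheta_j=1$, and $\supp\vartheta_j$ is an interval in $(s_{j-1},s_j)$ on which all the $\theta_i$ vanish.
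\end{itemize}
Given smooth functions $V_j$ and $f_j$ on $\IT$, we take
\[
V=\sum_j\theta_j(s)V_j(x),\qquad f=\sum_j\vartheta_j(s)f_j(x),\qquad g=f+\partial_sV .
\]
Let $\varrho\ge0$ be smooth, supported in $(-\frac12,\frac12)$, with integral $1$. Let $\varrho^{(a)}$ be the $1$-periodic extension of $a\varrho(a\,\cdot)$. For integers $n\to\infty$, we use the $1/L$-periodic weights
\[
\omega(s)=\tfrac13\big(1+\varrho^{(n)}(nLs)+\varrho^{(n^2)}(Ls)\big).
\]
Since $\int(\varrho^{(a)})^2=a\int\varrho^2$, they satisfy, as $n\to\infty$,
\begin{equation}\label{eq:weights}
\int_{\mathcal I}\omega^2\to\infty\ \text{ for every non-trivial interval }\mathcal I,
\qquad
\nu\to\frac1L\sum_j\delta_{s_j}\ \text{ weakly}.
\end{equation}
We omit the index $n$ from the notation. For a solution of \eqref{eq:ABF} with the force \eqref{eq:force}, and $h$ as in Lemma~\ref{lem:change}, the masses of the channels are
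\[
m_j(t)=\iint\zeta_j\,h_t\,\nu .
\]
The vector $m$ belongs to the simplex $\Sigma=\{m\in[0,1]^L:\sum m_j=1\}$.

We now describe the limit equation. For $c\in\Sigma$, let
\[
H_c=-\ln\sum_jc_je^{-V_j},\qquad
\mathsf S_j(c)=c_j\int e^{H_c-V_j}\dd x,\qquad
a_j(c)=\frac{\int f_j\,e^{H_c}\dd x}{\int e^{H_c}\dd x}.
\]
Thus $H_c$ flattens the mixture of the channels with weights $c$, and $\mathsf S(c)\in\Sigma$ is the corresponding vector of masses. With $\Theta_j(s)=\int_{s_{j-1}}^s\vartheta_j$, define the flux
\begin{equation}\label{eq:J}
J_j(m,a)=\frac{L\,(m_{j-1}-e^{-a}m_j)}{\int_{s_{j-1}}^{s_j}e^{-a\Theta_j(s)}\,\dd s},\qquad m\in\Sigma,\ a\in\IR .
\end{equation}
The limit equation is
\begin{equation}\label{eq:ODE}
\dot m_j=J_j\big(m,a_j(c)\big)-J_{j+1}\big(m,a_{j+1}(c)\big),\qquad m=\mathsf S(c).
\end{equation}

Fix rationally independent numbers $\lambda_1,\dots,\lambda_k\ge1$. Let $e_0=0$, and let $e_j(x)=\exp(-\lambda_j/\sin^2\pi x)$ for $j\ge1$. These functions are smooth on $\IT$.

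\begin{lem}\label{lem:dense}
The map $\mathsf S:\Sigma\to\Sigma$ is continuous and injective. Suppose moreover that, for some $\delta\in(0,1]$ and every $j$, one has $e^{-V_j}=1-\delta e_j$ near $x=0$. Then, as $f_j$ ranges over $\mathcal C^\infty(\IT)$, the functions $a_j$ form a dense subset of $\mathcal C(\Sigma)$.
\end{lem}

\begin{proof}
Continuity is clear. If $\mathsf S(c)=\mathsf S(c')$, then $c$ and $c'$ have the same support. Let $j$ maximize $c'_j/c_j$ on this support. If $c\ne c'$, then $e^{-H_{c'}}<(c'_j/c_j)e^{-H_c}$ everywhere. This gives $\mathsf S_j(c')>\mathsf S_j(c)$, a contradiction.

Since $\int e^{H_c}\dd x$ is positive and continuous in $c$, it suffices to show that the functions $c\mapsto\int f_je^{H_c}\dd x$ are dense. Let $\mathfrak m$ be a signed measure on $\Sigma$ that annihilates all of them. Then $\int e^{H_c(x)}\mathfrak m(\dd c)=0$ for every $x$. For $x$ near $0$ and $w=\exp(-1/\sin^2\pi x)$, we have $e^{H_c(x)}=(1-\delta\sum_{j\ge1}c_jw^{\lambda_j})^{-1}$. Hence, for all small $w>0$,
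\[
\sum_{\alpha\in\IN^k}\frac{|\alpha|!}{\alpha!}\,\delta^{|\alpha|}\,w^{\lambda\cdot\alpha}\int c_1^{\alpha_1}\cdots c_k^{\alpha_k}\,\mathfrak m(\dd c)=0,
\]
and the series converges absolutely. The exponents $\lambda\cdot\alpha$ are distinct, and finitely many of them lie below any given bound. If some moment were non-zero, dividing by the lowest power of $w$ with a non-zero coefficient and letting $w\to0$ would give a contradiction. So $\mathfrak m=0$, and the Hahn--Banach theorem concludes.
\end{proof}

\subsection{Intermediate results}\label{subsec:inter}

In this subsection $V_j$ and $f_j$ are fixed. Constants may depend on them, but not on $n$ or on the solution. Note that $G$ and $B$ are bounded by $2\|\partial_xV\|_\infty$. Introduce the Fisher information
\[
I(t)=\iint\big(\omega^2R_1^2+R_2^2\big)h_t .
\]

\begin{lem}\label{lem:apriori}
There are constants $p>1$ and $C$, and for each $n$ a set $\mathcal A_n$ of densities, with the following properties, for both ABF and PABF. Every solution enters $\mathcal A_n$, and never leaves it afterwards. The set $\mathcal A_n$ contains all smooth positive densities with $h\le2$ and $N\|q'\|_\infty\le1$. A solution starting in $\mathcal A_n$ satisfies, for all $t,T\ge0$,
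\begin{equation}\label{eq:apriori}
\|q_t-1\|_\infty\le\frac1N,\qquad
\int\bar h_t^p\,\nu\le C,\qquad
\int_0^T\big(I(t)+\|\bar h_t\|_\infty^p\big)\dd t\le C(1+T).
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1:} Integrating \eqref{eq:h} in $x$ gives
\begin{equation}\label{eq:hbar}
\nu\,\partial_t\bar h=\partial_s(\partial_s\bar h-v\bar h),\qquad v\bar h=\int fh\,\dd x,\qquad|v|\le b:=\|f\|_\infty .
\end{equation}
Let $\ell=2b+1$. Let $\varphi_0$ be the periodic function equal to $1+\cosh(\ell/2)-\cosh(\ell(s-\frac12))$ on $[0,1]$. It satisfies $\varphi_0\ge1$ and $\varphi_0''+2b|\varphi_0'|\le-1+C\delta_0$ in the sense of measures. By convexity, $\varphi=\varphi_0*\nu$ satisfies
\[
1\le\varphi\le\max\varphi_0,\qquad\varphi''+2b|\varphi'|\le-1+C\nu .
\]
Fix $p\in(1,2]$ with $(p-1)b^2\max\varphi_0\le\frac12$, and let $Y=\int\varphi\,\bar h^p\nu$. Integrating by parts,
\begin{align*}
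\dot Y&=\int(\varphi''+pv\varphi')\bar h^p-p(p-1)\int\varphi\,\bar h^{p-2}\,\bar h'(\bar h'-v\bar h)\\
&\le-\frac12\int\bar h^p-\frac{p(p-1)}2\int\bar h^{p-2}|\bar h'|^2+C\int\bar h^p\nu .
\end{align*}
We apply the embedding $H^1(\IT)\subset L^\infty(\IT)$ to $\bar h^{p/2}$, and use $\int\bar h^p\nu\le\|\bar h\|_\infty^{p-1}$. This yields
\begin{equation}\label{eq:Y}
\dot Y\le-C^{-1}\|\bar h\|_\infty^p+C .
\end{equation}

\medskip
\noindent\textbf{Step 2:} Let $E=\iint h(\ln h+V)\nu+\|V\|_\infty\ge0$. By \eqref{eq:h},
\[
\dot E=-\iint\omega^2hR_1(R_1+B)-\iint hR_2(R_2+g).
\]
We have $\iint\omega^2hR_1B=N\int B\,\big(q'+(G-B)q\big)\dd x$. For ABF, $G-B=0$. For PABF, $G-B$ is constant and $\int B=0$. In both cases this term is bounded by $CN\|q'\|_\infty$. Since $q$ solves the heat equation up to a translation, $\|q'\|_\infty$ is non-increasing and tends to $0$. As soon as $N\|q'\|_\infty\le1$, we get $\dot E\le-\frac12I+C\|\bar h\|_\infty+C$. Together with \eqref{eq:Y}, this gives
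\begin{equation}\label{eq:EY}
\frac{\dd}{\dd t}(E+Y)\le-C^{-1}\big(I+\|\bar h\|_\infty^p\big)+C .
\end{equation}
On the other hand, the log-Sobolev inequality for the uniform law in $x$ gives
\[
\iint h\ln h\;\nu\le\int\bar h\ln\bar h\;\nu+\iint|\partial_x\ln h|^2h\,\nu\le CY+2I+C .
\]
Thus $E+Y\le C(1+I+\|\bar h\|_\infty^p)$. If $C_*$ is large enough, the right-hand side of \eqref{eq:EY} is therefore at most $-1$ whenever $E+Y\ge C_*$. Enlarge $C_*$ so that $h\le2$ implies $E+Y\le C_*$. Then
\[
\mathcal A_n=\{E+Y\le C_*,\ N\|q'\|_\infty\le1\}
\]
has the required properties. The last bound in \eqref{eq:apriori} follows by integrating \eqref{eq:EY}.
\end{proof}

By H\"older's inequality and \eqref{eq:weights}, the mass that $\bar h\nu$ gives to the complement of any neighbourhood of $\{s_0,\dots,s_k\}$ tends to $0$, uniformly on $\mathcal A_n$. Let $q_j(x)=\int\zeta_jh\,\nu\,\dd s$, so that $\sum q_j=q$ and $\int q_j=m_j$. Since $\zeta_j\partial_xV=\theta_jV_j'$, we obtain, uniformly on $\mathcal A_n$,
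\begin{equation}\label{eq:qj}
\Big\|G-\sum_jV_j'q_j\Big\|_{L^1}=o(1),\qquad
\big\|q_j'-(B-V_j')q_j\big\|_{L^1}\le\sqrt{I/N}+o(1).
\end{equation}

\begin{prop}\label{prop:limit}
Let $T>0$. Consider, along a sequence $n\to\infty$, solutions of ABF (or of PABF) starting in $\mathcal A_n$. Along a subsequence, their masses converge uniformly on $[0,T]$ to an absolutely continuous solution of \eqref{eq:ODE}.
\end{prop}

\begin{proof}
We write $m^n$, $\bar h^n$ for the sequence when it must be distinguished from its limit. By \eqref{eq:hbar}, $|\dot m_j^n|\le C\|\bar h^n\|_\infty$, which is bounded in $L^p(0,T)$. After extraction, $m^n\to m$ uniformly, with $m\in W^{1,p}(0,T)$. We may also assume that $\bar h^n$ converges weakly to some $\bar h^\infty$ in $L^p((0,T)\times\IT)$, and that $I(t)/N\to0$ for almost every $t$.

\medskip
\noindent\textbf{Step 1:} We identify the bias. Fix a time $t$ such that $I(t)/N\to0$. By \eqref{eq:qj}, $q_j'$ is the sum of a bounded term and of a term that tends to $0$ in $L^1$. So the $q_j$ are relatively compact in $\mathcal C(\IT)$. Along any subsequence where they converge, $G$ and $B$ converge in $L^1$. The limits satisfy
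\[
q_j'=(B-V_j')q_j,\qquad\sum_jq_j=1,\qquad\int q_j=m_j(t).
\]
Hence $q_j=c_je^{H-V_j}$, where $H$ is a primitive of $B$. This primitive is periodic, because some $q_j$ is non-zero. Normalizing it so that $c\in\Sigma$, we get $H=H_c$ and $\mathsf S(c)=m(t)$. By Lemma~\ref{lem:dense}, this determines $c=c(t)$, and $c(t)$ extends continuously to $[0,T]$. Consequently $\epsilon_n(t)=\|B-H_{c(t)}'\|_{L^1}$ is bounded and tends to $0$ for almost every $t$.

\medskip
\noindent\textbf{Step 2:} We identify the drift between the channels. Write $a_j=a_j(c(t))$ and, for $s\in\supp\vartheta_j$, let $\mathcal R(t,s)=\int(f_j-a_j)h\,\dd x$. We claim that $\mathcal R\to0$ in $L^1((0,T)\times\supp\vartheta_j)$.

For these values of $s$ we have $V=0$. Thus $\partial_x(he^{-H_c})=(R_1+B-H_c')he^{-H_c}$, and $\max_xh\le C\bar h+\int|R_1|h\,\dd x$. Since $\int(f_j-a_j)e^{H_c}\dd x=0$, it follows that
\[
|\mathcal R|\le C\osc_x(he^{-H_c})\le C\int|R_1|h\,\dd x+C\epsilon_n\bar h .
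\]
Split $\supp\vartheta_j$ into intervals $\mathcal I$ of equal length $\eta$. Each of them contains a point at which $\int R_1^2h\,\dd x\le I/\int_{\mathcal I}\omega^2$. Therefore
\[
\int_{\mathcal I}|\mathcal R|\,\dd s\le
C\eta\left(\frac{\|\bar h\|_\infty\,I}{\int_{\mathcal I}\omega^2}\right)^{1/2}
+C\eta\,\epsilon_n\|\bar h\|_\infty+\eta\int_{\mathcal I}|\partial_s\mathcal R|\,\dd s .
\]
Moreover $\int|\partial_s\mathcal R|\,\dd s\le C\iint|\partial_sh|\le C(I+\|\bar h\|_\infty)$. We sum over $\mathcal I$, integrate in time, and use \eqref{eq:weights}, \eqref{eq:apriori} and H\"older's inequality. This gives $\limsup_n\|\mathcal R\|_{L^1}\le C(1+T)\eta$. As $\eta$ is arbitrarily small, the claim follows.

\medskip
\noindent\textbf{Step 3:} The measures $\bar h^n\nu$ converge to $\sum_jm_j\delta_{s_j}$. Step 2 allows us to pass to the limit in \eqref{eq:hbar}:
\[
\sum_j\dot m_j\,\delta_{s_j}=\partial_s\Big(\partial_s\bar h^\infty-\sum_ja_j\vartheta_j\bar h^\infty\Big)
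\]
in the sense of distributions. For almost every $t$, the function $\bar h^\infty_t$ is therefore continuous. The flux $a_j\vartheta_j\bar h^\infty-\partial_s\bar h^\infty$ equals a constant $J_j$ on $(s_{j-1},s_j)$, and $\dot m_j=J_j-J_{j+1}$.

It remains to find the values of $\bar h^\infty$ at the points $s_j$. By the Cauchy--Schwarz inequality,
\[
\int|\partial_s\bar h^n|^2\le\|\bar h^n\|_\infty\iint|\partial_s\ln h|^2h\le C\|\bar h^n\|_\infty\big(I+\|\bar h^n\|_\infty\big).
\]
So $\bar h^n$ is bounded in $L^1(0,T;\mathcal C^{1/2}(\IT))$. By periodicity, $L\zeta_j\nu$ is a probability density, and it converges to $\delta_{s_j}$. Hence, for fixed $T$,
\[
\limsup_n\int_0^T\Big|Lm_j^n-\frac1{2\eta}\int_{s_j-\eta}^{s_j+\eta}\bar h^n\,\dd s\Big|\,\dd t\le C\sqrt\eta .
\]
Weak lower semicontinuity, and then Fatou's lemma as $\eta\to0$, give $\bar h_t^\infty(s_j)=Lm_j(t)$ for almost every $t$. Finally, we integrate $\partial_s(e^{-a_j\Theta_j}\bar h^\infty)=-J_je^{-a_j\Theta_j}$ over $(s_{j-1},s_j)$. This shows that $J_j=J_j(m,a_j)$, as in \eqref{eq:J}.
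\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}\label{subsec:pf3}

\begin{proof}
We may assume that $\varepsilon\le\frac12$.

\medskip
\noindent\textbf{Step 1:} We place $Q$ inside the simplex. Let $m^*=(1/L,\dots,1/L)$ and $d=(j-k/2)_{0\le j\le k}$. Let $\iota$ be a linear isometry from $\IR^k$ onto $\{m\in\IR^L:\sum m_j=0\}$ that sends the first basis vector to $d/|d|$. We use coordinates $z$ defined by $m=m^*+r\,\iota z$, where $r>0$ is small.

When all the $a_j$ vanish, \eqref{eq:ODE} is the discrete heat equation $\dot m_j=L^2(m_{j-1}-2m_j+m_{j+1})$. In the new coordinates it reads $\dot z=Q_0z$, where the linear map $Q_0$ does not depend on $r$ and satisfies $Q_0z\cdot z<0$ for $z\ne0$. Using a smooth cutoff, let $\hat Q$ be a convex combination of $Q$ and $Q_0$ which equals $Q$ for $|z|\le r_0+1$ and $Q_0$ for $|z|\ge r_0+2$. This field is globally Lipschitz, and $\hat Q(z)\cdot z<0$ for $|z|\ge r_0$. Let $\hat\Phi$ be its flow.

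The coordinates of $\iota(\hat Q-Q_0)$ sum to zero. Taking partial sums, we can write them as $\Psi_j-\Psi_{j+1}$, with $\Psi_j$ continuous and supported in $\{|z|\le r_0+2\}$. Now $\partial_aJ_j(m^*,0)=L\ne0$. By the implicit function theorem, for $r$ small enough there are $a_j^*\in\mathcal C(\Sigma)$ such that
\[
J_j\big(m,a_j^*(m)\big)=J_j(m,0)+r\Psi_j(z)\qquad\text{for all }m\in\Sigma .
\]
(We take $a_j^*=0$ for $|z|\ge r_0+2$.) If $a_j(c)$ is replaced by $a_j^*(m)$, equation \eqref{eq:ODE} becomes exactly $\dot z=\hat Q(z)$.

Fix such an $r$, with $r(r_0+2)\le1/(4L)$. Increasing $T$ if necessary, we may assume that $|\hat\Phi_T(z)|\le r_0+\frac12$ for every $z$ that corresponds to a point of $\Sigma$.

\medskip
\noindent\textbf{Step 2:} We choose the potentials. Let $\sigma=1$ on $(0,\frac12)$ and $\sigma=-1$ on $(\frac12,1)$, so that $\hat A=\frac12\int\sigma G$. For $\delta\in(0,1]$, take $\psi\in\mathcal C^\infty(\IT)$ vanishing near $0$ with $\|\psi'-\sigma\|_{L^1}\le\delta$. Set
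\[
V_j=-\ln(1-\delta e_j)+\frac{2d_j}{r|d|}\,\psi .
\]
On $\mathcal A_n$ we have $0\le q_j\le2$. So \eqref{eq:qj} gives, uniformly on $\mathcal A_n$,
\[
\hat A=\frac12\sum_j\int\sigma V_j'q_j\,\dd x+o(1)=\frac{d\cdot m}{r|d|}+O(\delta)+o(1)=z_1+O(\delta)+o(1).
\]
The constant in $O(\delta)$ depends only on $k$, $r$ and the $\lambda_j$. We fix $\delta$ so that this term is at most $\varepsilon/2$.

\medskip
\noindent\textbf{Step 3:} We choose the functions $f_j$, and then $n$. By Lemma~\ref{lem:dense}, we can make $a_j$ as close as we wish to $a_j^*\circ\mathsf S$, uniformly on $\Sigma$. By Gr\"onwall's lemma, we can thus ensure that every solution of \eqref{eq:ODE} satisfies $|z(\tau)-\hat\Phi_\tau(z(0))|\le\varepsilon/2$ on $[0,T]$. Proposition~\ref{prop:limit} then shows, by contradiction, that for all large $n$ every ABF or PABF solution starting in $\mathcal A_n$ satisfies
\begin{equation}\label{eq:shadow}
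\sup_{0\le\tau\le T}\big|z(\tau)-\hat\Phi_\tau(z(0))\big|\le\varepsilon .
\end{equation}
Fix $n$ so large that, in addition, $|\hat A-z_1|\le\varepsilon$ on $\mathcal A_n$, that $\int\theta_j\nu\ge1/(2L)$, and that the right-hand side of \eqref{eq:rmse} is at most $\varepsilon$. This defines $\cF$ and $N$, and proves (iii). The observable is
\[
\phi(x,y)=r^{-1}\iota^{-1}\Big(\big(\zeta_j(s(y))\big)_j-m^*\Big).
\]

\medskip
\noindent\textbf{Conclusion:} Every solution lies in $\mathcal A_n$ from some time $t_1$ on. So \eqref{eq:shadow} applies from each starting time $t\ge t_1$. By the choice of $T$, we have $|z(t)|\le r_0+1$ for $t\ge t_1+T$. The ball of radius $r_0+1$ is forward invariant under $\hat\Phi$, and $\hat\Phi=\Phi$ on it. This proves (i), with $t_0=t_1+T$. If $t_1=0$ and $|z(0)|\le r_0$, then \eqref{eq:shadow} also gives $|z(t)|\le r_0+1$ on $[0,T]$, so we can take $t_0=0$.

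For (ii), let $|z_0|<r_0$ and consider
\[
h(x,s)=1+r\sum_j(\iota z_0)_j\,\frac{\theta_j(s)}{\int\theta_j\nu}.
\]
It satisfies $\frac12\le h\le\frac32$, $q\equiv1$ and $z=z_0$. By Lemma~\ref{lem:apriori}, all densities that are close enough to it in $\mathcal C^1$ belong to $\mathcal A_n$, and they satisfy $|z|\le r_0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:osc}}\label{subsec:pfcor}

\begin{proof}
Let $r_1=\Gamma+1$. We apply Theorem~\ref{thm:univ} with $r_0=r_1+1$, $T=2\pi$ and $\varepsilon=\frac14$.

For (i), take $k=2$ and $Q(z)=(r_1-|z|)z+(-z_2,z_1)$. The annulus $\mathcal K=\{\,||z|-r_1|\le\frac12\}$ is forward invariant, and $\Phi_T$ maps it into $\{\,||z|-r_1|\le\frac14\}$. Take the initial densities given by Theorem~\ref{thm:univ}(ii) for some $z_0$ with $|z_0|=r_1$, in a neighbourhood so small that $z(0)\in\mathcal K$. By induction, $z(iT)\in\mathcal K$ for all $i\in\IN$. During each period the flow makes a full turn in $\mathcal K$. So $\hat A$ takes a value at least $r_1-\frac12-2\varepsilon=\Gamma$, and a value at most $-\Gamma$.

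For (ii), take $k=1$ and $Q(z)=(r_1-|z|)z$. The same induction applies to each of the intervals $\{|z\mp r_1|\le\frac12\}$, and gives $\pm\hat A_t\ge\Gamma$ for all $t\ge0$.
\end{proof}

\end{document}
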